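# PLAIN AGGREGATION MULTIGRID WITH AGGREGATES OF OPTIMAL SHAPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multigrid methods based on plain (unsmoothed) aggregation for the model Poisson problem in dimension $d\ge2$. With cubic aggregates of size $\tau$, the two-grid condition number grows at least like $\tau^{1/d}$, and additional smoothing does not remove this growth. We ask whether other shapes can do better. On grids that are large enough relative to $\tau$ and $\nu$, we show that the smallest condition number attainable with mean aggregate size $\tau$ and $\nu$ polynomial smoothing steps is, up to factors depending only on $d$,

$$1+\frac{\tau^{2/d}}{\nu^2}+\Big(\frac{\tau}{\nu^{d-1}}\Big)^{2/(d+1)}+\log^+\frac{\tau}{\nu^{d-2}}.$$

In particular, with order $\tau$ smoothing steps, it is of order $\log\tau$ in two dimensions and bounded in three. The latter is achieved by needle-shaped aggregates. For $d\ge3$ we also construct a plain aggregation hierarchy whose V-cycle, with a level-dependent number of smoothing steps, costs $O(n)$ operations for $n$ unknowns and has condition number $\exp(O((\log\log n)^2))$.

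**Key words.** multigrid, aggregation, preconditioner, convergence analysis, polynomial smoothing, lower bounds

**AMS subject classifications.** 65F10, 65N12, 65N55

## 1. Introduction.

Multigrid methods for a sparse symmetric positive definite (SPD) system

$$Av=b \tag{1.1}$$

rely on a smoother and on a hierarchy of coarse spaces. The simplest coarse spaces come from *plain aggregation*: the unknowns are grouped into disjoint sets, and coarse vectors are constant on each set. Coarse matrices are then obtained by summation, and they inherit the property of being M-matrices with nonnegative row sum.

This simplicity has a well-known price. When a smooth function is approximated by constants on cubes of side $H$ (in mesh units), its variation is concentrated on the interfaces and its energy is multiplied by about $H$ [3, 15]. With aggregates of size $\tau=H^d$, the two-grid condition number is therefore at least of order $\tau^{1/d}$, and the V-cycle loses a constant factor on every level. The same factor $H$ appears in the bounds for aggregation-based Schwarz methods [14]. It also limits the analyses of polynomial smoothing in [4, 11]: a high degree compensates for the weak approximation constant of large aggregates, but not for their energy stability constant. One remedy is to smooth the prolongation [16], which gives up plain aggregation. Another is to use a stronger cycle.

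Napov and Notay [13] follow the second route. They build aggregates $G$ whose *quality* $\mu(G)$ is below a threshold, which then bounds the two-grid condition number $\kappa_{\rm TG}$. Their AMLI-cycle is optimal when its number $\gamma$ of inner iterations satisfies $\sqrt{\kappa_{\rm TG}}<\gamma<\tau$. This makes the trade-off between $\kappa_{\rm TG}$ and $\tau$ the central quantity. They also observe that their bound is unchanged when the smoother retains entries that connect different aggregates. For the Poisson problem, this bound is again at least of order $|G|^{1/d}$ for every connected aggregate away from the boundary (see Appendix A).

One may then wonder whether $\tau^{1/d}$ is a limitation of plain aggregation, or only of the aggregates that such a criterion accepts. *What is the best trade-off between $\kappa_{\rm TG}$ and $\tau$ over all aggregates, when the smoother may act across them?*

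Here we answer this question for the model Poisson problem, up to constant factors and for every number of smoothing steps. With enough smoothing, the order $\tau^{1/d}$ drops to $\log\tau$ in two dimensions and to a constant in three or more. The aggregates that achieve this are long and thin. In three dimensions they are needles pointing from the center of a coarse cell to its faces. The reason is that the radial projection $x\mapsto x/|x|$ has finite energy near the origin in $\mathbb R^3$, whereas its energy diverges logarithmically in $\mathbb R^2$. We also prove that no other aggregates do better; in particular, the logarithm in two dimensions cannot be avoided. To our knowledge, earlier work contains neither a bound of smaller order than $\tau^{1/d}$ for plain aggregation nor a lower bound of the optimal order over all shapes.

Several tools are borrowed. Radial projection onto a skeleton goes back to Federer and Fleming [8] and is standard in the theory of Sobolev maps [2]. The logarithmic lower bound uses Lipschitz truncation [1, 9] and is inspired by Müller's $L\log L$ estimate for Jacobians [12]. The V-cycle analysis is of the regularity-free type introduced in [5].

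The results are stated in section 2. Section 3 reduces the two-grid analysis to a question about maps with few values. The aggregates are constructed in section 4 and shown to be optimal in section 5. The V-cycle is treated in section 6.

*Notation.* The letters $c,C$ denote positive constants that depend only on $d$ and may change from line to line. We write $a\asymp b$ if $ca\le b\le Ca$, and $\log^+t=\max(0,\log t)$. The Euclidean norm of a grid vector is $\|v\|$, and $\|v\|_B^2=v^TBv$. The relation $B\preceq B'$ means that $B'-B$ is nonnegative definite. For an edge $e=\{x,x'\}$ of $\mathbb Z^d$, we set $|\nabla_ef|=|f(x)-f(x')|$. For an integer $H\ge1$, $\mathcal Q_H$ is the family of closed cubes $H(j+[0,1]^d)$, $j\in\mathbb Z^d$.

## 2. Outline of the main results.

Let $d\ge2$, $\Omega=\{1,\dots,N-1\}^d$, and $n=|\Omega|$. Vectors on $\Omega$ are extended by zero to $\mathbb Z^d$. The matrix $A$ is the $(2d+1)$-point Dirichlet Laplacian, so that

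$$\|v\|_A^2=\sum_e|\nabla_ev|^2 .$$

As in [13], an *aggregation* is a family of $n_c\ge1$ disjoint nonempty subsets of $\Omega$. They need not be connected and need not cover $\Omega$. The columns of the prolongation $P$ are their indicator vectors, and $A_c=P^TAP$.

A *smoother* is an SPD matrix $M$ such that $2M-A$ is SPD. With $X=M(2M-A)^{-1}M$, the two-grid preconditioner with one pre- and one post-smoothing step is given by

$$B_{\rm TG}^{-1}=X^{-1}+(I-M^{-1}A)PA_c^{-1}P^T(I-AM^{-1}). \tag{2.1}$$

We denote by $\kappa_{\rm TG}$ the condition number of $B_{\rm TG}^{-1}A$.

Some restriction on $M$ is needed to exclude $M=A$. We say that the smoother has *reach at most $\nu$* if $X\succeq\nu^{-2}I$. This covers any $\nu$ steps of polynomial smoothing, that is, $I-M^{-1}A=s(A)$ with $\deg s\le\nu$, $s(0)=1$, and $|s|\le1$ on $[0,4d]$. Indeed, Markov's inequality gives $1-s(t)^2\le\nu^2t/d$, and $X^{-1}=(I-s(A)^2)A^{-1}$. Likewise, block smoothers of Jacobi type on cubes of side $\nu$ have reach $O(\nu)$.

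Set

$$F(\tau,\nu)=1+\frac{\tau^{2/d}}{\nu^2}+\Big(\frac{\tau}{\nu^{d-1}}\Big)^{2/(d+1)}+\log^+\frac{\tau}{\nu^{d-2}} .$$

**Theorem 2.1.** *There is a constant $C_0=C_0(d)$ such that the following holds for every real $\tau\ge1$, every integer $\nu\ge1$, and every $N\ge C_0\,\nu\,\tau^{2/d}$.*

(i) *Every aggregation with $n_c\le n/\tau$, combined with any smoother of reach at most $\nu$, satisfies $\kappa_{\rm TG}\ge c\,F(\tau,\nu)$.*

(ii) *There is an aggregation with $n_c\le n/\tau$ such that $A_c$ has at most $C$ nonzero entries per row and the $\nu$-step polynomial smoother (3.2) yields $\kappa_{\rm TG}\le C\,F(\tau,\nu)$.*

For large $\tau$, the optimal condition number has the following orders.

| $d=2$: $\nu$ | $1$ | $\tau^{1/4}$ | $\tau^{1/2}$ | $\tau$ | $\tau^2$ |
|---|---|---|---|---|---|
| best $\kappa_{\rm TG}$ | $\tau$ | $\tau^{1/2}$ | $\tau^{1/3}$ | $\log\tau$ | $\log\tau$ |

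| $d=3$: $\nu$ | $1$ | $\tau^{1/6}$ | $\tau^{1/3}$ | $\tau^{1/2}$ | $\tau$ |
|---|---|---|---|---|---|
| best $\kappa_{\rm TG}$ | $\tau^{2/3}$ | $\tau^{1/3}$ | $\tau^{1/6}$ | $\log\tau$ | $1$ |

Cubic aggregates follow the tables up to $\nu=\tau^{1/(2d)}$ and then stall. For $d\ge3$, a bound independent of $\tau$ is attainable exactly when $\nu$ is at least of order $\tau^{1/(d-2)}$.

The gain does not depend on polynomial smoothing. The smoothers of [13, (3.7)] keep the off-diagonal entries of $A$ inside a chosen sparsity pattern and add the moduli of the others to the diagonal. The next result shows how much the entries connecting different aggregates can contribute.

**Corollary 2.2.** *Let $\tau\ge1$ and $N\ge C\tau^2$. There are an aggregation with $n_c\le n/\tau$ and a smoother of the form* [13, (3.7)]*, block diagonal with respect to cubes of side $O(\tau^2)$, such that $\kappa_{\rm TG}\le C$ if $d\ge3$ and $\kappa_{\rm TG}\le C(1+\log\tau)$ if $d=2$.*

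Finally, a nested version of the construction removes the polynomial growth of the V-cycle condition number.

**Theorem 2.3.** *Let $d\ge3$ and $N\ge4$. There is a hierarchy of plain aggregations with Galerkin coarse matrices such that the V-cycle preconditioner $B$, using the smoother (3.2) with a level-dependent degree, is applied in at most $Cn$ operations and satisfies*

$$\kappa(B^{-1}A)\le\exp\big(C(\log\log n)^2\big).$$

## 3. Two-grid analysis.

We start from the two-grid identity of Falgout, Vassilevski, and Zikatanov [7]. One has $A\preceq X$ and $A\preceq B_{\rm TG}$, and, if $n_c<n$,

$$\kappa_{\rm TG}=\max_{v\ne0}\ \min_{u\in\operatorname{range}(P)}\frac{\|v-u\|_X^2}{\|v\|_A^2}. \tag{3.1}$$

If $n_c=n$, then $\kappa_{\rm TG}=1$. Note also that $M\succeq A$ implies $X\preceq M$.

Our smoother is defined through the Fejér kernel; closely related polynomials are used in [16]. Let $s_\nu$ be the polynomial of degree $\nu$ given by

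$$s_\nu(\sin^2\varphi)=\frac{\sin^2((\nu+1)\varphi)}{(\nu+1)^2\sin^2\varphi},$$

and define $M$ by

$$I-M^{-1}A=s_\nu(D^{-1}A),\qquad D=2\operatorname{diag}(A). \tag{3.2}$$

This amounts to $\nu$ weighted Jacobi steps. The following lemma is stated for general matrices because it will also be used on coarse levels.

**Lemma 3.1.** *For any nonsingular symmetric M-matrix $A$ with nonnegative row sum, the smoother (3.2) satisfies $A\preceq M\preceq C(A+\nu^{-2}D)$.*

*Proof.* The eigenvalues $t$ of $D^{-1}A$ lie in $(0,1]$, and the corresponding eigenvalues of $D^{-1}M$ are $t/(1-s_\nu(t))$. Since $s_\nu\ge0$ on $[0,1]$, it suffices to show that $1-s_\nu(t)\ge c\min(1,\nu^2t)$.

Let $p=\nu+1$ and $t=\sin^2\varphi$ with $0<\varphi\le\pi/2$. If $p\varphi>3$, then $s_\nu(t)\le(p\sin\varphi)^{-2}<1/2$. Otherwise

$$1-s_\nu(t)=\frac2{p^2}\sum_{j,k=0}^{p-1}\sin^2((j-k)\varphi)\ge cp^2\varphi^2\ge c\nu^2t. \qquad ∎$$

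We describe aggregates as level sets of maps. Given an integer $H\ge1$ and a number $E\ge1$, we call $\Phi:\mathbb Z^d\to\mathbb R^d$ an *$(H,E)$-map* if

$$|\Phi(x)-x|_\infty\le2H\quad(x\in\mathbb Z^d),\qquad\sum_{e\subset Q}|\nabla_e\Phi|^2\le EH^d\quad(Q\in\mathcal Q_H). \tag{3.3}$$

Thus $\Phi$ approximates the coordinate functions with controlled energy. The next lemma shows that this is enough to approximate all vectors.

**Lemma 3.2.** *Let $\Phi$ be an $(H,E)$-map. For every vector $v$ on $\Omega$ there is a vector $u$ on $\Omega$, constant on each level set of $\Phi$ in $\Omega$, such that*

$$\|u\|_A^2\le CE\|v\|_A^2,\qquad\|v-u\|^2\le CH^2\|v\|_A^2. \tag{3.4}$$

*Proof.* Distances in this proof are in the maximum norm. For $z\in H\mathbb Z^d$, set $a_z=0$ if $z$ is within $3H$ of $\mathbb Z^d\setminus\Omega$. Otherwise let $a_z$ be the mean of $v$ over the lattice points within $H$ of $z$. Let $v_H$ be the piecewise multilinear interpolant of these values, and put $u=v_H\circ\Phi$. By (3.3), $u$ vanishes outside $\Omega$.

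For $Q\in\mathcal Q_H$, let $Q^*$ be its $10H$-neighborhood, let $\bar v$ be the mean of $v$ on $Q^*$, and set $\mathcal E_Q=\sum_{e\subset Q^*}|\nabla_ev|^2$. The Poincaré inequality gives

$$\sum_{x\in Q^*}|v(x)-\bar v|^2\le CH^2\mathcal E_Q .$$

It follows that $|a_z-\bar v|^2\le CH^{2-d}\mathcal E_Q$ for all $z\in H\mathbb Z^d$ within $2H$ of $Q$. This includes the values set to zero: in that case $v$ vanishes on a fixed fraction of $Q^*$, whence $\bar v^2\le CH^{2-d}\mathcal E_Q$.

On the $2H$-neighborhood of $Q$, which contains $\Phi(Q\cap\mathbb Z^d)$, we therefore have

$$|v_H-\bar v|^2\le CH^{2-d}\mathcal E_Q,\qquad\operatorname{Lip}(v_H)^2\le CH^{-d}\mathcal E_Q .$$

Hence $\sum_{e\subset Q}|\nabla_eu|^2\le CE\,\mathcal E_Q$ and $\sum_{x\in Q}|v(x)-u(x)|^2\le CH^2\mathcal E_Q$. The cubes $Q^*$ have bounded overlap, so summing over $Q$ gives (3.4). ∎

Now consider any partition of $\Omega$ into aggregates on which an $(H,E)$-map is constant. Since $D=4dI$, the identity (3.1) and the two lemmas show that the smoother (3.2) yields

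$$\kappa_{\rm TG}\le C\big(E+H^2/\nu^2\big). \tag{3.5}$$

It remains to find $(H,E)$-maps with small $E$ and few values.

## 4. Aggregation procedure.

### 4.1. Preliminaries.

Our maps are built on one cube and extended by reflection. Given $H$, write each coordinate of $x\in\mathbb Z^d$ as $x_i=z_i\pm y_i$, with $z_i\in2H\mathbb Z$ and $0\le y_i\le H$. We call $y$ the *folded coordinates* of $x$.

Let $q:\{0,\dots,H\}^d\to[0,1]^d$ satisfy $q_i=0$ when $y_i=0$ and $q_i=1$ when $y_i=H$. Then the *unfolding*

$$\Phi_i(x)=z_i\pm Hq_i(y) \tag{4.1}$$

is well defined. It maps each cube of $\mathcal Q_H$ into itself, and it acts there as a reflected copy of $Hq$. In particular, $|\Phi(x)-x|_\infty\le H$.

Let $y_{(1)}\le y_{(2)}\le\cdots$ be the folded coordinates in increasing order, with the convention $y_{(3)}=H$ if $d=2$. Two choices motivate what follows.

- The map $q_i=\min(1,y_i/y_{(3)})$ has at most two components below 1, so it retracts space onto a two-dimensional skeleton. After rounding it has $O(H^2)$ values per cube. Its singular set has codimension three, and its energy per node is bounded.
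- The map $q_i=\min(1,y_i/y_{(2)})$ retracts onto a one-dimensional skeleton. It has $O(H)$ values per cube after rounding, and its energy per node is of order $\log H$.

### 4.2. The algorithm.

Algorithm 4.1 interpolates between these two maps. Its parameter $k$ is, up to a constant, the number of aggregates allowed per cube.

> **Algorithm 4.1. Aggregation by retraction.**
>
> input: an integer $H\ge1$ and a real number $k\in[1,H^2]$
>
> (1) For each node $x$, with folded coordinates $y$:
>
> (1a) $\rho\leftarrow\max\big(1,\ y_{(2)},\ \sqrt k\,y_{(3)}/H\big)$
>
> (1b) $f_i\leftarrow\min(1,y_i/\rho)$, $i=1,\dots,d$
>
> (1c) $m\leftarrow$ the largest power of two not exceeding $\max(1,\min(k,\rho/2))$
>
> (1d) $q_i\leftarrow\lceil mf_i\rceil/m$, and $\Phi(x)\leftarrow$ the unfolding (4.1)
>
> (2) Put two nodes of $\Omega$ in the same aggregate if and only if they have the same pair $(m,\Phi)$.

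Since $1\le\rho\le H$, the map $q$ meets the requirements for unfolding. Moreover,

$$\tfrac14\min(k,\rho)\le m\le\min(k,\rho). \tag{4.2}$$

**Proposition 4.2.** *If $H\le N$, Algorithm 4.1 produces $n_c\le Ck(N/H)^d$ aggregates, and $A_c$ has at most $C$ nonzero entries per row. Moreover, $\Phi$ is an $(H,E)$-map with*

$$E=C\Big(1+\frac Hk+\log\frac{H^2}k\Big). \tag{4.3}$$

*Proof.* We first count the pairs $(m,q)$, according to which term defines $\rho$.

- If $\rho=1$, then $m=1$ and there are at most $2^d$ pairs.
- If $\rho=y_{(2)}$, at most one $q_i$ is below 1. This gives at most $Cm$ pairs for each $m\le k$.
- Otherwise $\rho\le\min(\sqrt k,y_{(3)})$, and at most two $q_i$ are below 1. This gives at most $Cm^2$ pairs for each $m\le\sqrt k$.

Since $m$ is a power of two, the total is at most $Ck$. The set $\Omega$ is covered by $C(N/H)^d$ cubes of $\mathcal Q_H$, and the bound on $n_c$ follows.

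Next, let $e$ be an edge, and use primes for the quantities at its second endpoint. Then $|\rho-\rho'|\le1$, so $m'/m\in\{\frac12,1,2\}$. Writing $f_i=\min(y_i,\rho)/\rho$, we see that $|f_i-f_i'|\le2/\rho$. With (4.2), this gives

$$|\nabla_e\Phi|\le CH/m. \tag{4.4}$$

The value of $\Phi$ at the second endpoint lies in $(H/m')\mathbb Z^d$. Hence each aggregate is adjacent to at most $C$ others.

We now bound the energy in one cube. Consider first the edges with $\rho,\rho'\ge2k$. At both of their endpoints, $m$ equals the largest power of two $m_*\le k$. The function $\rho$ is nondecreasing in each variable and satisfies $\rho(\lambda y)\le\lambda\rho(y)$ for $\lambda\ge1$. Therefore $f_i$ is nondecreasing in $y_i$ and nonincreasing in each other variable. Consequently, $\lceil m_*f_i\rceil$ changes at most $m_*$ times along any lattice line in the cube. At most $CkH^{d-1}$ of these edges thus have $|\nabla_e\Phi|\ne0$. By (4.4), they contribute at most $CH^{d+1}/k$.

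On the other edges, $\rho\le3k$ and hence $m\ge c\rho$. By (4.4), they contribute at most $CH^2\sum_y\rho(y)^{-2}$. For $r\ge1$,

$$|\{y:\rho(y)\le r\}|\le Cr^2H^{d-2}\min(1,r/\sqrt k).$$

Indeed, if $d\ge3$, two coordinates must be at most $r$ and a third at most $rH/\sqrt k$. If $d=2$, the set is empty for $r<\sqrt k$. Summing over $r=1,2,4,\dots$ up to $2H$ gives

$$\sum_y\rho(y)^{-2}\le CH^{d-2}\big(1+\log(H^2/k)\big),$$

which proves (4.3). ∎

### 4.3. Model problem analysis.

*Proof of Theorem* 2.1(ii). Write $F=F(\tau,\nu)$ and observe that $F\le C\tau^{2/d}$. With a constant $C_1\ge1$ to be chosen, set

$$H=\big\lceil C_1\nu\sqrt F\,\big\rceil,\qquad k=\min\Big(H^2,\ \frac{H^d}{C_1\tau}\Big).$$

Since $\nu^2F\ge\tau^{2/d}$, we have $H^d\ge C_1\tau$, so $k\ge1$. Also $H\le N$ if $C_0$ is large enough in terms of $C_1$. Proposition 4.2 then gives $n_c\le CN^d/(C_1\tau)$. We fix $C_1=C_1(d)$ so that this is at most $n/\tau$.

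By the definition of $F$, we have $\tau\le\nu^{d-1}F^{(d+1)/2}\le H^{d-1}F$. Therefore

$$\frac Hk\le1+\frac{C_1\tau}{H^{d-1}}\le CF,\qquad\log\frac{H^2}k=\log^+\frac{C_1\tau}{H^{d-2}}\le CF,\qquad\frac{H^2}{\nu^2}\le CF .$$

The result follows from (3.5) and (4.3). ∎

*Proof of Corollary* 2.2. Apply Algorithm 4.1 with $H=\lceil C_1\tau\rceil$, taking $k=H^2$ if $d\ge3$ and $k=H$ if $d=2$. There are at most $Cn/H$ aggregates. One has $E\le C$ in the first case and $E\le C(1+\log H)$ in the second.

Partition $\Omega$ by a grid of cubes of side $H^2$, and let the smoother keep the entries inside these cubes. Let $\Gamma$ be the set of endpoints of the discarded edges. Then $M-A$ is nonnegative definite and supported on $\Gamma$. Turn every node at distance less than $H$ from $\Gamma$ into an aggregate of its own. This adds at most $Cn/H$ aggregates, so $n_c\le n/\tau$ for a suitable $C_1=C_1(d)$.

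Given $v$, take $u$ from Lemma 3.2 and set

$$\chi=\min(1,\operatorname{dist}(\cdot,\Gamma)/H),\qquad w=\chi\,(v-u).$$

The vector $v-w$ equals $u$ wherever $\chi=1$, so it belongs to the new coarse space. Since $w$ vanishes on $\Gamma$,

$$\|w\|_X^2\le\|w\|_M^2=\|w\|_A^2\le C\big(\|v-u\|_A^2+H^{-2}\|v-u\|^2\big)\le CE\|v\|_A^2 .$$

We conclude with (3.1). ∎

### 4.4. Illustration.

Take $d=3$ and $k=H^2$. Away from the points of $2H\mathbb Z^3$, one has $\rho=|y|_\infty$, and $m$ selects the shell $2m\le|y|_\infty<4m$. In the part of a cube where $y_3=r$ is the largest coordinate, an aggregate is obtained by confining $y_1$ and $y_2$ to intervals of the form $((j-1)r/m,\ jr/m]$. It is a radial needle of length up to $2m$, with a cross section of at most $4\times4$ nodes. The intervals at heights $r$ and $r+1$ overlap in a length greater than 1, so these needles are connected.

A cube with $H^3$ nodes contains $O(H^2)$ needles. Nevertheless, every linear function is approximated within $O(H)$ times its slope by a function that is constant on each needle and has comparable energy.

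## 5. The lower bound.

A good aggregation must approximate the coordinate functions. This produces a map with few values, small displacement, and small energy. The following lemma identifies three obstructions to such a map, one for each nonconstant term of $F$. They concern volumes, lines, and planes, respectively.

**Lemma 5.1.** *Let $\Lambda=\{0,\dots,N'\}^d$, $\sigma>0$, and $E,R\ge1$, with $N'\ge40R\max(1,\sigma^{1/d})$. Suppose that $\Phi:\Lambda\to\mathbb R^d$ takes at most $|\Lambda|/\sigma$ values and satisfies*

$$\sum_{e\subset\Lambda}|\nabla_e\Phi|^2\le E|\Lambda|,\qquad\sum_{x\in\Lambda}|\Phi(x)-x|^2\le R^2|\Lambda| .$$

*Then*

$$\text{(a) }\ \sigma\le CR^d,\qquad\text{(b) }\ \sigma\le CER^{d-1},\qquad\text{(c) }\ \log(\sigma/R^{d-2})\le CE .$$

*Proof.* (a) At least half of the points satisfy $|\Phi(x)-x|\le2R$. Each value of $\Phi$ is taken by at most $(4R+1)^d$ of them.

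(b) Let $r=\lceil16R\rceil$, so that $N'\ge2r$. At most $|\Lambda|/16$ points have $|\Phi(x)-x|>r/4$. Let $T$ be the set of those $x$ for which $x$ and $x+re_1$ both lie in $\Lambda$ and are both displaced by at most $r/4$. Then $|T|\ge|\Lambda|/4$. Let $k_x$ be the number of values of $\Phi$ within distance $r/2$ of $x$. Then

$$\sum_{x\in T}k_x\le(r+1)^d|\Lambda|/\sigma .$$

For $x\in T$, the sequence $\Phi(x+je_1)$, $0\le j\le r$, starts within $r/4$ of $x$ and ends at distance at least $3r/4$ from $x$. Stop it when its distance from $x$ first exceeds $r/2$, and erase its loops. At most $k_x$ of the original steps remain, and their total length is at least $r/4$. The energy of $\Phi$ along the segment from $x$ to $x+re_1$ is therefore at least $r^2/(16k_x)$.

Each edge lies on at most $r$ such segments. By the Cauchy–Schwarz inequality,

$$rE|\Lambda|\ge\frac{r^2}{16}\sum_{x\in T}\frac1{k_x}\ge\frac{r^2|T|^2}{16\sum_{x\in T}k_x}\ge c\,r^{2-d}\sigma|\Lambda|,$$

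which is (b).

(c) Write $x=(\xi,z)$, with $\xi\in\Pi=\{0,\dots,N'\}^2$ and $z\in\{0,\dots,N'\}^{d-2}$. Let $\phi_z(\xi)$ consist of the first two components of $\Phi(\xi,z)$. Set $a_z(\xi)=\sum|\nabla_e\phi_z|$, the sum being over the edges of $\Pi$ at $\xi$. Let $g(\xi,z)$ be the largest mean of $a_z$ over the rectangles $\Pi\cap(\xi+[-r,r]^2)$, $r\ge0$.

The Hardy–Littlewood maximal theorem in each slice gives $\sum_\Lambda g^2\le CE|\Lambda|$. By the $\ell^1$ Poincaré inequality, the mean oscillation of $\phi_z$ on such a rectangle is at most $Cr\,g(\xi,z)$. Telescoping the means over dyadic $r$ yields the standard pointwise inequality (cf. [9])

$$|\phi_z(\xi)-\phi_z(\xi')|\le C|\xi-\xi'|\,\big(g(\xi,z)+g(\xi',z)\big). \tag{5.1}$$

Set $h(x)=\max\big(g(x),|\Phi(x)-x|/R\big)$. Then $\sum_\Lambda h^2\le CE|\Lambda|$.

Fix $\lambda$ with $1\le\lambda\le\sigma^{1/d}$, and let $U_z=\{\xi:h(\xi,z)\le\lambda\}$. On $U_z$, both components of $\phi_z(\xi)-\xi$ are bounded in modulus by $\lambda R$ and, by (5.1), are $C\lambda$-Lipschitz. Extend them to $\mathbb R^2$ with the same bounds, and call the extension $\beta$; take $\beta=0$ if $U_z$ is empty. Let $f(\xi)=\xi+\beta(\xi)$.

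For any $p\in[\lambda R,N'-\lambda R]^2$, the map $\xi\mapsto p-\beta(\xi)$ sends $[0,N']^2$ into itself. By Brouwer's theorem it has a fixed point, at which $f(\xi)=p$. Since $\lambda R\le N'/4$, the set $f([0,N']^2)$ has area at least $N'^2/4$.

On the other hand, this set is covered by discs of radius $C\lambda$ centered at the points $f(\xi)$, $\xi\in\Pi$. If $\xi\in U_z$, then $f(\xi)$ consists of the first two components of a value of $\Phi$ whose remaining components are within $\lambda R$ of $z$. Let $s_z$ be the number of such values. Comparing areas gives

$$N'^2/4\le C\lambda^2\big(s_z+|\Pi\setminus U_z|\big).$$

Now $\sum_zs_z\le(3\lambda R)^{d-2}|\Lambda|/\sigma$. Summing over $z$, we obtain

$$c|\Lambda|\le C\lambda^dR^{d-2}|\Lambda|/\sigma+\lambda^2\,|\{h>\lambda\}| .$$

Let $\lambda_*=(c_1\sigma/R^{d-2})^{1/d}$, where $c_1=c_1(d)\le1$ is small enough that the first term on the right is at most half of the left side for $\lambda\le\lambda_*$. If $\lambda_*<1$, then (c) is immediate. Otherwise $\lambda^2|\{h>\lambda\}|\ge c|\Lambda|$ for all $\lambda\in[1,\lambda_*]$, and

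$$CE|\Lambda|\ge\sum_\Lambda h^2=2\int_0^\infty\lambda\,|\{h>\lambda\}|\,d\lambda\ge c|\Lambda|\log\lambda_* .$$

This proves (c). ∎

*Proof of Theorem* 2.1(i). Write $\kappa=\kappa_{\rm TG}\ge1$. We may assume that $\kappa\le F(\tau,\nu)\le C\tau^{2/d}$.

Let $\Lambda$ be a lattice cube of side $N'=\lfloor N/2\rfloor$ in the middle of $\Omega$. Let $\chi$ be a cutoff equal to 1 on $\Lambda$ and 0 outside $\Omega$, with $0\le\chi\le1$ and $|\nabla_e\chi|\le C/N$. The vectors $v_i(x)=\chi(x)x_i$ satisfy $\|v_i\|_A^2\le C|\Lambda|$.

By (3.1), there are $u_i\in\operatorname{range}(P)$ with $\|v_i-u_i\|_X^2\le C\kappa|\Lambda|$. Since $X\succeq A$ and $X\succeq\nu^{-2}I$,

$$\|u_i\|_A^2\le C\kappa|\Lambda|,\qquad\|v_i-u_i\|^2\le C\kappa\nu^2|\Lambda| .$$

The map $\Phi=(u_1,\dots,u_d)$ takes at most $n_c+1\le C|\Lambda|/\tau$ values, the extra one being zero on nodes outside all aggregates. After a translation, Lemma 5.1 applies with

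$$\sigma=c\tau,\qquad E=C\kappa,\qquad R=C\nu\sqrt\kappa .$$

Its size condition holds because $R\le C\nu\tau^{1/d}$ and $N\ge C_0\nu\tau^{2/d}$. The three conclusions read

$$\tau\le C\nu^d\kappa^{d/2},\qquad\tau\le C\nu^{d-1}\kappa^{(d+1)/2},\qquad\log\frac\tau{\nu^{d-2}}\le C(\kappa+\log\kappa).$$

Together they give $F(\tau,\nu)\le C\kappa$. ∎

## 6. The V-cycle.

In this section $d\ge3$. To obtain nested aggregates, we compose retractions onto one-dimensional skeletons of rapidly increasing mesh size. Each composition multiplies the energy by only the logarithm of the ratio of the mesh sizes.

Let $W_H$ be the set of lattice points with at least $d-1$ coordinates equal to odd multiples of $H$. Level 1 is the fine grid. Set $H_2=1$, and let $\Phi_2$ replace each even coordinate by the next odd integer. For $\ell\ge2$, let $H_{\ell+1}$ be the smallest power of two not below $2H_\ell^{5/4}$. Then

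$$H_{\ell+1}\le4H_\ell^{5/4},\qquad\log(2H_\ell)\asymp(5/4)^\ell. \tag{6.1}$$

Using folded coordinates with respect to $H_{\ell+1}$, let $\Psi_{\ell+1}:\mathbb Z^d\to\mathbb Z^d$ be the unfolding of

$$q_i=\frac{\lceil H_{\ell+1}\min(1,y_i/\rho)\rceil}{H_{\ell+1}},\qquad\rho=\max(H_\ell,y_{(2)}),$$

and set $\Phi_{\ell+1}=\Psi_{\ell+1}\circ\Phi_\ell$.

**Lemma 6.1.** *For $\ell\ge2$, the map $\Phi_\ell$ takes its values in $W_{H_\ell}$ and is an $(H_\ell,E_\ell)$-map with $E_\ell\le\exp(C\ell^2)$.*

*Proof.* This is clear for $\ell=2$. For the induction step, write $H=H_\ell$ and $H'=H_{\ell+1}$.

An odd multiple of $H$ is at distance at least $H$ from $2H'\mathbb Z$. Hence $\rho=y_{(2)}$ on $W_H$, and $\Psi_{\ell+1}$ maps $W_H$ into $W_{H'}$. The displacement of $\Phi_{\ell+1}$ is at most $2H+H'\le2H'$.

As in (4.4), $|\nabla_e\Psi_{\ell+1}|\le CH'/\rho(x)$ for every edge $e$ at a node $x$. Given an edge $e=\{x,x'\}$, join $\Phi_\ell(x)$ to $\Phi_\ell(x')$ by a shortest lattice path. This path stays within $CH$ of $x$. Since $\rho$ is 1-Lipschitz and at least $H$, we have $\rho\asymp\rho(x)$ along it. Therefore

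$$|\nabla_e\Phi_{\ell+1}|\le C\,\frac{H'}{\rho(x)}\,|\nabla_e\Phi_\ell| .$$

A cube $Q'\in\mathcal Q_{H'}$ is a union of cubes of $\mathcal Q_H$, and $\rho$ varies by a bounded factor on each of them. At most $Cr^2H'^{\,d-2}$ nodes of $Q'$ have $\rho\le r$. It follows that

$$\sum_{e\subset Q'}|\nabla_e\Phi_{\ell+1}|^2\le CE_\ell\sum_{x\in Q'}\frac{H'^2}{\rho(x)^2}\le CE_\ell\,H'^{\,d}\Big(1+\log\frac{H'}H\Big).$$

By (6.1), we may take $E_{\ell+1}=C(5/4)^\ell E_\ell$, and the bound follows. ∎

Let $L$ be the last index with $H_L\le N$; by (6.1), $L\le C\log\log n$. For $2\le\ell\le L$, the aggregates of level $\ell$ are the level sets of $\Phi_\ell$ in $\Omega$. They are nested, so every prolongation $P_\ell$ is a plain aggregation. We set $A_1=A$ and $A_{\ell+1}=P_\ell^TA_\ell P_\ell$, and we identify vectors on level $\ell$ with the piecewise constant fine grid vectors they represent.

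On level $\ell$, let $M_\ell$ be the smoother (3.2) for $A_\ell$ with degree $\nu_\ell=H_{\ell+1}$, and let $X_\ell$ be the associated matrix. The V-cycle is $B=B_1$, where $B_L=M_L$ and

$$B_\ell^{-1}=X_\ell^{-1}+(I-M_\ell^{-1}A_\ell)P_\ell B_{\ell+1}^{-1}P_\ell^T(I-A_\ell M_\ell^{-1}). \tag{6.2}$$

*Proof of Theorem* 2.3. We first bound the condition number. Comparing (6.2) with (2.1) shows by induction that $B_\ell\succeq A_\ell$.

For the upper bound, we use the standard fact that $B^{-1}=X^{-1}+ZY^{-1}Z^T$, with $X$ and $Y$ SPD, implies

$$\|v\|_B^2=\min_w\big(\|v-Zw\|_X^2+\|w\|_Y^2\big).$$

Since $M_\ell\succeq A_\ell$, we have $X_\ell\preceq M_\ell$ and $\|M_\ell^{-1}A_\ell u\|_{X_\ell}\le\|u\|_{A_\ell}$. Applying the above fact to (6.2) on each level gives

$$\|v\|_B^2\le2\sum_{\ell=1}^L\Big(\|u_\ell-u_{\ell+1}\|_{M_\ell}^2+\|u_{\ell+1}\|_A^2\Big) \tag{6.3}$$

for any vectors $u_\ell$ on level $\ell$, with $u_1=v$ and $u_{L+1}=0$.

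For $2\le\ell\le L$, choose $u_\ell$ by applying Lemma 3.2 to $\Phi_\ell$. Then $\|u_\ell\|_A^2\le CE_\ell\|v\|_A^2$, and, in the fine grid Euclidean norm,

$$\|u_\ell-u_{\ell+1}\|^2\le CH_{\ell+1}^2\|v\|_A^2\qquad(1\le\ell\le L).$$

For $\ell=L$, this uses $\|v\|\le CN\|v\|_A$ and $N<H_{L+1}$.

The diagonal entry of $A_\ell$ belonging to an aggregate $G$ is at most $2d|G|$. Lemma 3.1 therefore gives

$$\|w\|_{M_\ell}^2\le C\big(\|w\|_A^2+H_{\ell+1}^{-2}\|w\|^2\big)$$

for every vector $w$ on level $\ell$. Inserting these estimates in (6.3), we obtain

$$\kappa(B^{-1}A)\le CL\max_\ell E_\ell\le\exp\big(C(\log\log n)^2\big).$$

We now bound the cost, which is at most $C\sum_\ell\nu_\ell\,nnz(A_\ell)$, where $nnz$ counts nonzero entries. Level 1 contributes $O(n)$. Let $2\le\ell\le L$, $H=H_\ell$, and $J=H^{2/3}$. A nonzero entry of $A_\ell$ corresponds to two values of $\Phi_\ell$, which are either equal or taken at the two ends of an edge.

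The map $\Phi_\ell$ takes at most $CnH^{1-d}$ values on $\Omega$, and each point of $W_H$ has at most $CJ$ points of $W_H$ within distance $J$. Hence there are at most $CnH^{1-d}J$ entries whose two values are within distance $J$. Each other entry requires an edge with $|\nabla_e\Phi_\ell|>J$, and by (3.3) there are at most $CE_\ell n/J^2$ such edges. Since $d\ge3$, it follows that

$$nnz(A_\ell)\le CE_\ell\,n\,H_\ell^{-4/3}.$$

By (6.1), the total cost is at most

$$Cn\Big(1+\sum_{\ell\ge2}E_\ell H_\ell^{-1/12}\Big).$$

The series converges because $E_\ell\le\exp(C\ell^2)$, whereas $H_\ell$ grows doubly exponentially. ∎

## 7. Conclusions.

We have determined, up to constants, the best two-grid condition number that plain aggregation can achieve for the model Poisson problem, as a function of the coarsening factor and the amount of smoothing. The familiar growth $\tau^{1/d}$ comes from the shape of the usual aggregates. With enough smoothing, the limit for piecewise constant prolongation is logarithmic in two dimensions and bounded in higher dimensions.

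These results describe what is possible in principle; we do not propose a practical solver. The aggregates use the grid geometry, and the constants have not been optimized, those in Theorem 2.3 being very large. Theorem 2.1 also implies $\nu\sqrt{\kappa_{\rm TG}}\ge c\tau^{1/d}$, so the new shapes reduce the number of coarse solves rather than the total smoothing work. Two questions remain open: whether such aggregates can be found by a purely algebraic procedure, and whether some hierarchy of plain aggregations gives a uniformly convergent V-cycle of linear cost when $d\ge3$.

## Appendix A.

Here we show that the quality measure of [13] satisfies $\mu(G)\ge c|G|^{1/d}$ for every connected aggregate $G$ with $|G|>1$ that has no neighbor outside $\Omega$. This is a variant of the lattice form [10] of Brock's inequality for Steklov eigenvalues [6].

Let $\sigma_x$ be the number of edges leaving $G$ at $x$. For the block diagonal smoother, which gives the smallest $\mu(G)$ among the smoothers of [13], the definition [13, (3.8)] becomes

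$$\mu(G)=1+2\sup_{v\ \rm nonconstant}\ \min_{a\in\mathbb R}\frac{\sum_{x\in G}\sigma_x(v(x)-a)^2}{\sum_{e\subset G}|\nabla_ev|^2}.$$

Applying this to the $d$ coordinate functions gives a point $a\in\mathbb R^d$ such that

$$\sum_{x\in G}\sigma_x|x-a|^2\le\tfrac d2\,(\mu(G)-1)\,|G| .$$

Consider a lattice line in direction $i$, and its part on one side of the hyperplane $x_i=a_i$. If this half-line meets $G$, let $t$ be the largest value of $|x_i-a_i|$ among its points in $G$. The extreme point has an outward edge leaving $G$. Moreover, $t^2$ is at least the sum of $\max(0,|x_i-a_i|-1)$ over the points of $G$ on the half-line. Distinct half-lines give distinct edges. Hence

$$\sum_{x\in G}\sigma_x|x-a|^2\ge\sum_{x\in G}\big(|x-a|_1-d\big)\ge c|G|^{1+1/d}-C|G| ,$$

where the last step holds because at most $(2r+1)^d$ lattice points lie within distance $r$ of $a$. Together with $\mu(G)\ge1$, this proves the claim.

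## REFERENCES

[1] E. Acerbi and N. Fusco, *An approximation lemma for $W^{1,p}$ functions*, in Material Instabilities in Continuum Mechanics, Oxford University Press, 1988, pp. 1–5.

[2] F. Bethuel, *The approximation problem for Sobolev maps between two manifolds*, Acta Math., 167 (1991), pp. 153–206.

[3] D. Braess, *Towards algebraic multigrid for elliptic problems of second order*, Computing, 55 (1995), pp. 379–393.

[4] J. Brannick, *Aggregation-based aggressive coarsening with polynomial smoothing*, arXiv:1307.6305, 2013.

[5] J. H. Bramble, J. E. Pasciak, J. Wang, and J. Xu, *Convergence estimates for multigrid algorithms without regularity assumptions*, Math. Comp., 57 (1991), pp. 23–45.

[6] F. Brock, *An isoperimetric inequality for eigenvalues of the Stekloff problem*, ZAMM Z. Angew. Math. Mech., 81 (2001), pp. 69–71.

[7] R. D. Falgout, P. S. Vassilevski, and L. T. Zikatanov, *On two-grid convergence estimates*, Numer. Linear Algebra Appl., 12 (2005), pp. 471–494.

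[8] H. Federer and W. H. Fleming, *Normal and integral currents*, Ann. of Math. (2), 72 (1960), pp. 458–520.

[9] P. Hajłasz, *Sobolev spaces on an arbitrary metric space*, Potential Anal., 5 (1996), pp. 403–415.

[10] W. Han and B. Hua, *Steklov eigenvalue problem on subgraphs of integer lattices*, arXiv:1902.05831, 2019.

[11] J. Kraus, P. Vassilevski, and L. Zikatanov, *Polynomial of best uniform approximation to $x^{-1}$ and smoothing in two-level methods*, Comput. Methods Appl. Math., 12 (2012), pp. 448–468.

[12] S. Müller, *Higher integrability of determinants and weak convergence in $L^1$*, J. Reine Angew. Math., 412 (1990), pp. 20–34.

[13] A. Napov and Y. Notay, *An algebraic multigrid method with guaranteed convergence rate*, SIAM J. Sci. Comput., 34 (2012), pp. A1079–A1109.

[14] M. Sala, J. N. Shadid, and R. S. Tuminaro, *An improved convergence bound for aggregation-based domain decomposition preconditioners*, SIAM J. Matrix Anal. Appl., 27 (2006), pp. 744–756.

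[15] K. Stüben, *An introduction to algebraic multigrid*, in Multigrid, Academic Press, San Diego, CA, 2001, pp. 413–532.

[16] P. Vaněk and M. Brezina, *Nearly optimal convergence result for multigrid with aggressive coarsening and polynomial smoothing*, Appl. Math., 58 (2013), pp. 369–388.
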